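# Exciting a qubit with only off-resonant frequencies: optimal pulses in the narrow-band and broad-band limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-level system without relaxation, driven by a transverse field of amplitude at most $\Omega_0$. The spectrum of the field lies in a band of half-width $w$ centered at a detuning $\Delta>w$, so none of its frequencies is resonant. For fixed $\Omega_0/\Delta$ and $w/\Delta\to0$, the least pulse area that moves the Bloch vector a fixed angle $\theta$ away from a pole is $\theta(\Omega_0/w)e^{S\Delta/w}$ up to a bounded factor, where $S$ is Keldysh's exponent. The factor tends to one along a sequence of resonant bandwidths. There, two equally strong colors at the edges of the band are asymptotically optimal among all amplitude- and phase-modulated pulses. An analogous law holds for the minimum time when $2\arctan(\Omega_0/\Delta)<\theta<\pi$. For $w/\Delta\to1$, the least area tends to an explicit constant, about $2.435\pi$ for inversion, which is a lower bound for every pulse without a resonant component. We also show that the pulse energy must grow linearly with the spectral gap. These results set limits on swing-up (SUPER) excitation in the two-level model.

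## I. Introduction

A quantum emitter used as a single-photon source has to be excited quickly, and the driving light has to be separated from the photon it then emits. The separation is easy if the light has no spectral weight at the transition. Dichromatic pulses [1] and the swing-up (SUPER) scheme [2] were designed for this purpose. The latter inverts the emitter with two red-detuned colors. It has been demonstrated experimentally [3] and identified as a multiphoton process [4]. Its drawback is the cost: the Gaussian pulses tabulated in Ref. [2] have areas between $10\pi$ and $29\pi$ each. Recent numerical work on such pulses also finds that thousands of photons are needed [5]. These studies leave open how much of the cost can be removed by a better pulse shape.

Without spectral constraints, Pontryagin's Maximum Principle [6] gives the time-optimal controls of a qubit. Boscain and Mason treated inversion with one bounded transverse field [7]. Evangelakos, Paspalakis and Stefanatos found the fastest On–Off sequences that create a uniform superposition, and proposed the optimization of SUPER as an application [8]. For weak fields, however, those sequences have a period close to $2\pi/\Delta$, so one of their sidebands falls on the transition. Finite bandwidth has been studied by truncating the Fourier series of bang-bang controls above the resonance [9], and through information-theoretic bounds [10].

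When the band is narrow and excludes the resonance, transitions are exponentially weak. Their rate for a sinusoidal field goes back to Keldysh [11]; see also Refs. [12, 13]. For a given analytic pulse with suitable complex turning points, the transition probability follows from Dykhne's formula [14, 15]. Pulse shapes for multiphoton processes have also been optimized numerically [16]. We know of no earlier bound that holds for all bounded band-limited pulses and has the correct exponent.

In the present work we optimize over all such pulses. For a narrow band we prove that no modulation of amplitude or phase beats the Keldysh rate, either in the exponent or in the leading prefactor. This determines the minimum area and time up to a bounded factor, and asymptotically exactly along the multiphoton resonances. The proof combines an extremal inequality for entire functions with a transition estimate that is uniform in the pulse. For a broad band we find the constant that replaces the area $\pi$ of a resonant inversion pulse, and show that it can be approached with red-detuned light alone. Finally, we bound the excitation by a weighted spectral energy.

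Section II formulates the problem and states the results. Sections III and IV treat the narrow and the broad band, and Sec. V the pulse energy. Examples are given in Sec. VI and conclusions in Sec. VII.

## II. The optimal control problem

In the rotating wave approximation, and in the frame rotating at the center of the band, the Hamiltonian is

$$
\hat H(t)=\frac{\hbar}{2}\begin{pmatrix}\Delta&\overline{\Omega(t)}\\ \Omega(t)&-\Delta\end{pmatrix}. \tag{1}
$$

For real $\Omega$ this is the model of Refs. [7, 8]. We write $\hat\Omega(\omega)=\int\Omega(t)e^{i\omega t}dt$, understood as a distribution when necessary. A complex control is *admissible* if

$$
|\Omega(t)|\le\Omega_0\quad(t\in\mathbb R),\qquad \operatorname{supp}\hat\Omega\subset[-w,w], \tag{2}
$$

where $0<w<\Delta$. The parameters of the problem are

$$
r=\Omega_0/\Delta,\qquad \epsilon=w/\Delta,\qquad \beta=\arctan r .
$$

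In the interaction picture the field is $f(t)=\Omega(t)e^{-i\Delta t}$, and the Bloch vector obeys

$$
\dot{\vec n}=\vec B\times\vec n,\qquad \vec B=(\operatorname{Re}f,\operatorname{Im}f,0)^T. \tag{3}
$$

The spectrum of $f$ lies in $[\Delta-w,\Delta+w]$, while the transition is at $\omega=0$.

A *pulse* is an integrable field. It has an area $A[f]=\int|f|\,dt$ and a total propagator $U[f]\in SU(2)$. We define $\theta[f]\in[0,\pi]$ by $|U_{21}|=\sin(\theta[f]/2)$. Starting from either pole, the Bloch vector ends at angular distance $\theta[f]$ from that pole. Thus $\theta=\pi/2$ is a uniform superposition and $\theta=\pi$ is inversion.

We consider two costs:

- $\mathcal A(\theta)$ is the infimum of the area over admissible pulses with $\theta[f]=\theta$.
- $\mathcal T(\theta)$ is the infimum of the times $T$ in which an admissible control takes the Bloch vector from a pole at $t=0$ to angular distance $\theta$ from it.

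Let $\mathsf K(k)$ and $\mathsf E(k)$ be the complete elliptic integrals of modulus $k$. Put $y_0=\operatorname{arsinh}(1/r)$ and $k_r=(1+r^2)^{-1/2}$, and define

$$
S=\int_0^{y_0}\sqrt{1-r^2\sinh^2y}\;dy=\frac{\mathsf K(k_r)-\mathsf E(k_r)}{k_r},\qquad
Q=\frac1\pi\int_0^\pi\sqrt{1+r^2\sin^2s}\;ds. \tag{4}
$$

The factor $e^{-2S/\epsilon}$ is the one in Keldysh's interband transition rate [11].

**Theorem 1 (narrow band).** *Fix $r>0$. Let $\mathcal R(\epsilon)$ be either of the ratios*

$$
\frac{\mathcal A(\theta)}{\theta\,(\Omega_0/w)\,e^{S/\epsilon}}\quad(0<\theta\le\pi),\qquad
\frac{\mathcal T(\theta)}{\frac{\pi}{2w}(\theta-2\beta)\,e^{S/\epsilon}}\quad(2\beta<\theta<\pi),
$$

*with $\theta$ fixed in the indicated range. Then*

$$
\liminf_{\epsilon\to0}\mathcal R(\epsilon)=1,\qquad \limsup_{\epsilon\to0}\mathcal R(\epsilon)\le e^{2S/Q}. \tag{5}
$$

*Moreover, $\mathcal R(\epsilon_n)\to1$ along a sequence satisfying $Q/\epsilon_n=2n+1+O(1/n)$.*

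The upper bounds are obtained with a sinusoidal $\Omega$ of frequency $(1-o(1))w$, that is, with two equally strong colors at the edges of the band. For the area we multiply it by a slow envelope, and for $\theta=\pi$ we use two such pulses.

For the second result, let $k_*$ be the unique root of $2\mathsf E(k)=\mathsf K(k)$. Set $\Lambda=2\mathsf K(k_*)$ and $\varphi_0=2\arcsin k_*$, and define

$$
\Theta(A)=\int_0^A\frac{a^2\,da}{\sqrt{a^4-2\Lambda^2a^2\cos\varphi_0+\Lambda^4}},\qquad A_*=\Theta^{-1}. \tag{6}
$$

**Theorem 2 (broad band).** *Let $0<\theta\le\pi$.*

*(a) Every pulse with $\hat f(0)=0$ and $\theta[f]=\theta$ has $A[f]\ge A_*(\theta)$. Under the sole constraints $\hat f(0)=0$ and $|f|\le\Omega_0$, the minimum duration is $T=A_*(\theta)/\Omega_0$. It is attained by*

$$
f=\Omega_0e^{i\varphi(t)},\qquad \sin\frac{\varphi}{2}=k_*\operatorname{sn}(\Lambda t/T,k_*),\qquad |t|\le T/2. \tag{7}
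$$

*(b) For every fixed $r>0$, $\mathcal A(\theta)\to A_*(\theta)$ as $\epsilon\to1$. With no amplitude bound, $A_*(\theta)$ is also the infimum of the area for spectra in $[\delta,\infty)$, for every $\delta>0$.*

**Theorem 3 (energy).** *Every pulse satisfies*

$$
\theta[f]\le\frac1{4\pi}\int\frac{|\hat f(\omega)|^2}{|\omega|}\,d\omega, \tag{8}
$$

*and the constant $1/4\pi$ cannot be lowered. In particular, if $\hat f$ vanishes on $(-\delta,\delta)$, then $\int|f|^2dt\ge2\delta\,\theta[f]$.*

The following lemma turns approximate targets into exact ones without enlarging the spectrum.

**Lemma 1.** *(a) If $0\le\theta\le\theta[f]$, then $\theta[\lambda f]=\theta$ for some $\lambda\in[0,1]$.*

*(b) If $\theta[f_1]+\theta[f_2]>\pi$, then for every sufficiently large $\tau$ there is a complex $\zeta$ with $|\zeta|\le1$ and $\theta[f_1+\zeta f_2(\cdot-\tau)]=\pi$.*

*Proof.* Duhamel's formula gives $\|U[f_1]-U[f_2]\|\le\frac12\|f_1-f_2\|_1$, so (a) follows by continuity. Truncating the pulses shows that, as $\tau\to\infty$, the propagator in (b) tends to $U[\zeta f_2]U[f_1]$ uniformly for $|\zeta|\le1$. On $|\zeta|=1$, the upper left entry of this product is

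$$
U_{11}[f_2]\,U_{11}[f_1]+\bar\zeta\,U_{12}[f_2]\,U_{21}[f_1].
$$

By hypothesis the second term has the larger modulus. For large $\tau$, the upper left entry of the exact propagator therefore has winding number $-1$ on the circle, and it vanishes somewhere in the disc. ∎

## III. Analysis of the problem and solution for $w\ll\Delta$

We introduce the slow time $s=wt$ and the control $u(s)=\Omega(s/w)/\Delta$. By the Paley–Wiener and Phragmén–Lindelöf theorems [17], condition (2) says that $u$ belongs to

$$
\mathcal B=\{u\text{ entire}:\ |u(s)|\le re^{|\operatorname{Im}s|}\}.
$$

This class is invariant under real translations and compact under locally uniform convergence. Derivatives of each order are bounded on each horizontal strip, uniformly in $u$.

With $u^*(s)=\overline{u(\bar s)}$, the Schrödinger equation extends to complex time $s=x+iy$:

$$
i\epsilon\psi'=H\psi,\qquad H=\frac12\begin{pmatrix}1&u^*\\u&-1\end{pmatrix}. \tag{9}
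$$

The eigenvalues of $H$ are $\pm E/2$, where $E^2=1+uu^*$ and $E>0$ on the real axis. Let $Y(s)$ be the fundamental matrix with $Y(0)=I$. It is entire, has determinant one, and is unitary for real $s$.

### A. The sinusoid has the smallest action

We use an inequality of Duffin and Schaeffer [18; 17, Sec. 6.2]. If an entire function of exponential type at most $\tau$ is real and bounded in modulus by $1$ on the real axis, then its modulus at $x+iy$ is at most $\cosh\tau y$.

We say that $u$ has a *$\rho$-crossing* at $x\in\mathbb R$ if, for some real $\gamma$,

$$
|u(x+s)-re^{i\gamma}\sin s|\le\rho\qquad\text{for all complex } |s|\le y_0+4 .
$$

**Lemma 2.** *For $u\in\mathcal B$, the function $E$ is analytic in the strip $|y|<y_0$, and there*

$$
(\operatorname{Re}E)^2\ge\operatorname{Re}E^2\ge1-r^2\sinh^2y. \tag{10}
$$

*The action $W(x,y)=\int_0^y\operatorname{Re}E(x+iy')\,dy'$ satisfies $W(x,y_0)\ge S$, with equality only if $u(s)=re^{i\gamma}\sin(s-x)$. For every $\rho>0$ there is $c>0$, independent of $u$ and $x$, such that $W(x,y_0)<S+2c$ implies a $\rho$-crossing at $x$.*

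*Proof.* The function $1-2uu^*/r^2$ has type at most $2$ and takes values in $[-1,1]$ on the real axis. Its real part is therefore at most $\cosh2y$, which is the second inequality in (10). The first follows from $(\operatorname{Re}E)^2=\operatorname{Re}E^2+(\operatorname{Im}E)^2$. Hence the principal square root $E$ is analytic in the strip, and $W(x,y_0)\ge S$.

Equality forces $E^2(x+iy)=1-r^2\sinh^2y$ for $0<y<y_0$, so $uu^*=r^2\sin^2(s-x)$ identically. Then $u$ vanishes on $x+\pi\mathbb Z$, and $u(s)/\sin(s-x)$ is entire. The growth bound on $u$ and the maximum modulus principle make this quotient bounded. It is thus a constant of modulus $r$.

The last assertion follows from translation invariance, compactness of $\mathcal B$, and continuity of $u\mapsto W(0,y_0)$. ∎

### B. Following the dressed state in complex time

The matrix

$$
G=\frac1{\sqrt{2E(E+1)}}\begin{pmatrix}E+1&-u^*\\u&E+1\end{pmatrix}
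$$

has determinant one and satisfies $G^{-1}HG=E\sigma_z/2$. Its second column $g$ is the lower dressed state, a unit vector for real $s$. The matrix $D=G^{-1}G'$ is traceless, and direct calculation gives

$$
\kappa:=D_{22}=\frac{uu^{*\prime}-u'u^*}{4E(E+1)},\qquad
\det(g,g')=\frac{(E+1)u^{*\prime}-E'u^*}{2E(E+1)}. \tag{11}
$$

Note that $\kappa=0$ when $u=re^{i\gamma}\sin s$.

We need a standard WKB estimate [15, 19]. We include the proof to make its uniformity in $u$ explicit.

**Lemma 3.** *Continue $E$ and $G$ along a segment from $s_0$ to $s_1$ on which $|E|,|E+1|\ge c_0>0$ and $\operatorname{Im}\int_{s_0}^sE$ is nonincreasing. The solution with $\psi(s_0)=g(s_0)$ satisfies*

$$
\psi(s_1)=\exp\left[\int_{s_0}^{s_1}\Big(\frac{iE}{2\epsilon}-\kappa\Big)ds\right]\big(g(s_1)+O(\epsilon)\big). \tag{12}
$$

*The implied constant depends only on $r$, $c_0$, and bounds on the length and height of the segment.*

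*Proof.* Write $\psi=\exp[\int(iE/2\epsilon-\kappa)]\,G\xi$. Then $\xi(s_0)=(0,1)^T$ and

$$
\xi_2'=-D_{21}\xi_1,\qquad
\xi_1(s)=-\int_{s_0}^s e^{-\frac i\epsilon\int_{s'}^sE}\;e^{2\int_{s'}^s\kappa}\,D_{12}(s')\,\xi_2(s')\,ds'.
$$

The first exponential has modulus at most one. Gronwall's inequality therefore bounds $\xi$, and hence $\xi_2'$. Integrating that exponential by parts gives $\xi_1=O(\epsilon)$, and then $\xi_2=1+O(\epsilon)$. ∎

For nonzero $v_1,v_2\in\mathbb C^2$, let $d(v_1,v_2)$ be the angle between their Bloch vectors, so that

$$
\sin\frac{d(v_1,v_2)}2=\frac{|\det(v_1,v_2)|}{|v_1|\,|v_2|}. \tag{13}
$$

We measure the excitation of a solution at real times by $\vartheta(x)=d(\psi(x),g(x))$. Lemma 3 on the real axis shows that $\vartheta$ changes by $O(\epsilon)$ over any interval of bounded length.

To control exponentially long intervals, fix a height $0<y_1<y_0$ and define

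$$
v(x)=Y(x+iy_1)^{-1}\,g(x+iy_1).
$$

By (10), Lemma 3 applies on the vertical segment from $x+iy_1$ down to $x$. It gives

$$
|v(x)|^2=e^{W(x,y_1)/\epsilon+O(1)},\qquad \vartheta(x)=d(\psi(0),v(x))+O(\epsilon), \tag{14}
$$

uniformly in $x$ and $u$. So it suffices to bound how far $v$ turns.

We have $v'=Y^{-1}(g'+iHg/\epsilon)$, where $Hg$ is parallel to $g$ and $\det Y=1$. Hence $\det(v,v')=\det(g,g')(x+iy_1)$ exactly. By (11) and (14), the Bloch vector of $v$ moves with speed

$$
\frac{2|\det(v,v')|}{|v|^2}\le C\,e^{-W(x,y_1)/\epsilon}\,\big(|u^*|+|u^{*\prime}|\big)(x+iy_1), \tag{15}
$$

where $C$ depends only on $r$ and $y_1$. This will be negligible away from the crossings.

### C. Contribution of one crossing

**Lemma 4.** *There are $\mu,\rho_0,C>0$, depending only on $r$, with the following property. Let $y_0-\mu\le y_1<y_0$, and let $u\in\mathcal B$ have a $\rho$-crossing at $x$, with $\rho\le\rho_0$. For small $\epsilon$,*

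$$
d\big(v(x-1),v(x+1)\big)\le2(1+C\rho+C\epsilon)\,e^{-S/\epsilon}. \tag{16}
$$

*For $u=r\sin(s-x)$, the left side equals $2(1+O(\epsilon))e^{-S/\epsilon}$.*

*Proof.* Translate the crossing to the origin. Put $y_2=y_0+\mu$, with $\mu\le\min(1,y_0/2)$, and let $\Gamma_\pm$ be the segment from $\pm1+iy_1$ to $iy_2$.

*The segments satisfy the hypotheses of Lemma 3.* First take $u=re^{i\gamma}\sin s$. Then

$$
E^2=1-r^2\sinh^2y+r^2\sin^2x\cosh2y+\tfrac i2r^2\sin2x\sinh2y .
$$

On $\Gamma_+$ we have $y\ge y_0-\mu x$. Thus $\operatorname{Re}E^2\le C_1x$ and $\operatorname{Im}E^2\ge x/C_1$, with $C_1$ independent of $\mu$ and $y_1$. Also $E^2(iy_2)<0$. It follows that $E\neq0$ and $a_0\le\arg E\le\pi/2$ on $\Gamma_+$, where $a_0\in(0,\pi/2)$ depends only on $r$.

Fix $\mu$ with $2\mu<\tan a_0$. The direction of $\Gamma_+$ is $-1+i(y_2-y_1)$, and

$$
\operatorname{Im}\big[E\cdot(-1+i(y_2-y_1))\big]\le-\operatorname{Im}E+2\mu\operatorname{Re}E<0 .
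$$

The same conclusion holds on $\Gamma_-$ by reflection. These inequalities are strict, uniformly for $y_1\in[y_0-\mu,y_0]$, so they persist for every $\rho$-crossing with $\rho$ small.

By Rouché's theorem, $E^2$ then has exactly one zero $z$ in the pentagon with vertices $-1,\ 1,\ 1+iy_1,\ iy_2,\ -1+iy_1$. This zero is simple, and $z=iy_0+O(\rho)$. On the boundary of the pentagon, $|E|$ and $|E+1|$ are bounded below and $\kappa=O(\rho)$, uniformly in $y_1$.

*The Wronskian.* The solutions $\psi_\pm(s)=Y(s)v(\pm1)$ equal $g$ at $\pm1+iy_1$. Their determinant is constant, and we evaluate it at $iy_2$ using Lemma 3 along $\Gamma_\pm$. The two continuations of $E$ arrive there with opposite signs. The corresponding eigenvectors $g_\pm$ therefore satisfy

$$
|\det(g_-,g_+)|=\frac{|2Eu^*|}{|4E^2(E^2-1)|^{1/2}}=\left|\frac{u^*(iy_2)}{u(iy_2)}\right|^{1/2}=1+O(\rho).
$$

The norms $|v(\pm1)|$ come from Lemma 3 on the vertical sides. Substituting in (13),

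$$
\sin\frac{d(v(-1),v(1))}{2}=\big(1+O(\rho)+O(\epsilon)\big)\exp\left[-\frac1{2\epsilon}\operatorname{Im}\Big(\int_{P_+}E\,ds+\int_{P_-}E\,ds\Big)\right],
$$

where $P_\pm$ runs from $\pm1$ through $\pm1+iy_1$ to $iy_2$.

*The exponent.* Cut the pentagon from $z$ to $iy_2$. Deform each path so that it runs along the real axis to $\operatorname{Re}z$, vertically to $z$, and then along its side of the cut. The real segments contribute no imaginary part, and the two integrals along the cut cancel. The exponential is thus $e^{-S_u/\epsilon}$, where

$$
S_u=\int_0^{\operatorname{Im}z}\operatorname{Re}E(\operatorname{Re}z+iy)\,dy .
$$

By (10), $\operatorname{Im}z\ge y_0$. Near $iy_0$, the derivative $\partial_y\operatorname{Re}E^2$ is close to $-r^2\sinh2y_0<0$. So $\operatorname{Re}E^2$, and with it $\operatorname{Re}E$, stays positive on the vertical segment until $z$ is reached. Hence $S_u\ge W(\operatorname{Re}z,y_0)\ge S$. For the exact sinusoid, $\rho=0$ and $S_u=S$. ∎

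### D. Synthesis and the lower bounds

**Proposition 5.** *Fix $r,\eta>0$. For all sufficiently small $\epsilon$, every $u\in\mathcal B$, every nonzero solution and all real $a<b$ satisfy*

$$
|\vartheta(b)-\vartheta(a)|\le\eta+(1+\eta)\,e^{-S/\epsilon}\min\left\{\frac2\pi(b-a),\ \frac{\|u\|_1}{r}\right\}. \tag{17}
$$

*Proof.* Choose a small $\rho$, and then $c$ as in Lemma 2. Since $E$ is uniformly bounded, we can choose $y_1\in[y_0-\mu,y_0)$ with $W(x,y_0)-W(x,y_1)\le c$ for all $u$ and $x$. Let

$$
X=\{x\in\mathbb R:\ W(x,y_0)<S+2c\}.
$$

Every point of $X$ is a $\rho$-crossing, and $W(x,y_1)\ge S+c$ outside $X$.

If $x,x'\in X$ and $|x-x'|\le\pi$, then $|u(x')|\le\rho$ implies $r|\sin(x'-x)|\le2\rho$. Take a maximal subset $\{x_j\}$ of $X$ with mutual distances at least $1$. Its points are then at least $\pi-O(\rho)$ apart. The intervals $I_j=[x_j-1,x_j+1]$ are disjoint and cover $X$.

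Move $a$ and $b$ outward by at most $2$, so that neither is interior to any $I_j$. This changes $\vartheta$ by $O(\epsilon)$. Let $J$ be the number of intervals $I_j$ between the new endpoints. The $x_j$ are centers of disjoint intervals of length $\pi-O(\rho)$, and on each of these $\int|u|\ge2r-O(\rho)$. Therefore

$$
J\le\min\left\{1+\frac{b-a+4}{\pi-O(\rho)},\ \frac{\|u\|_1}{2r-O(\rho)}\right\}.
$$

We use Lemma 4 across each $I_j$ and integrate (15) elsewhere. The functions $u^*(\cdot+iy_1)$ and $u^{*\prime}(\cdot+iy_1)$ are convolutions of $\bar u$ with fixed Schwartz functions. So they are uniformly bounded, and their $L^1$ norms are $O(\|u\|_1)$. The triangle inequality and (14) give

$$
|\vartheta(b)-\vartheta(a)|\le O(\epsilon)+2J(1+C\rho+C\epsilon)e^{-S/\epsilon}+C'e^{-(S+c)/\epsilon}\min\{b-a+4,\|u\|_1\}.
$$

Here $C'$ depends on $r$ and $\rho$, but not on $u$, $a$, $b$ or $\epsilon$. Taking first $\rho$ and then $\epsilon$ small proves (17). ∎

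For an admissible pulse, $u\to0$ at $\pm\infty$. The solution that starts at the south pole has $\vartheta(-\infty)=0$ and $\vartheta(+\infty)=\theta[f]$. Since $A[f]=\|u\|_1/\epsilon$, we obtain

$$
\mathcal A(\theta)\ge(1-o(1))\,\theta\,\frac r\epsilon\,e^{S/\epsilon}.
$$

For the time problem, the Bloch vector of $g$ lies at angle $\arctan|u|\le\beta$ from the south pole. Hence $\vartheta(0)\le\beta$ and $\vartheta(wT)\ge\theta-\beta$, and (17) gives

$$
\mathcal T(\theta)\ge(1-o(1))\frac{\pi}{2w}(\theta-2\beta)\,e^{S/\epsilon}.
$$

These are the lower bounds in Theorem 1.

### E. Two-color pulses attain the bounds

*Resonance.* Let $u=r\sin s$. By Lemma 2 we can fix $y_1\in[y_0-\mu,y_0)$ so that $W(x,y_1)>S$ on $[1,\pi-1]$. Lemma 4 and (15) give

$$
\alpha:=d\big(v(-1),v(\pi-1)\big)=2(1+O(\epsilon))\,e^{-S/\epsilon}.
$$

Set $M=i\sigma_zY(\pi)\in SU(2)$ and $v_0=v(-1)/|v(-1)|$. The identities

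$$
Y(s+\pi)=\sigma_zY(s)\sigma_zY(\pi),\qquad g(s+\pi)=-\sigma_zg(s)
$$

show that $v(x+\pi)=-iM^{-1}v(x)$. Thus $M$ moves the Bloch vector of $v_0$ by the angle $\alpha$.

Lemma 3 shows that $v_0=(0,1)^T+O(\epsilon)$ up to a phase, and that $Y(\pi)(0,1)^T=e^{i\pi Q/2\epsilon}(0,1)^T+O(\epsilon)$. Consequently

$$
\operatorname{Im}\langle v_0,Mv_0\rangle=-\cos\frac{\pi Q}{2\epsilon}+O(\epsilon).
$$

This continuous function of $\epsilon$ vanishes at points $\nu_n$ with $Q/\nu_n=2n+1+O(1/n)$.

At $\epsilon=\nu_n$, the rotation axis of $M$ is perpendicular to the Bloch vector of $v_0$. Successive half-periods then advance $v$ by $\alpha$ along one great circle. By (14), the *resonant solution* $Y(s)v_0$ satisfies

$$
\vartheta(s)=\frac{\alpha s}{\pi}+O(\nu_n),\qquad 0\le s\le\pi^2/\alpha. \tag{18}
$$

This is the familiar multiphoton Rabi oscillation [13]. Below we write $\nu=\nu_n$, use the slow time $s=\nu\Delta t$, and define $\epsilon_n=\nu+\nu^3$. Note that $1/\epsilon_n-1/\nu=O(\nu)$.

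*Time.* Fix $\theta<\theta'<\pi$. Within a slow time $2\pi\nu$ of a maximum of $|u|$, the Bloch vector makes a full turn around an axis tilted by $\beta$, up to an error $O(\nu)$.

Choose a maximum at which the resonant solution has $\vartheta=\beta+o(1)$. Near it, the solution passes within $o(1)$ of the south pole. Near a later maximum with $\vartheta=\theta'-\beta+o(1)$, it reaches distance $\theta'-o(1)$ from that pole.

A solution started exactly at the pole at the first of these instants stays $o(1)$-close, by unitarity. It therefore reaches distance $\theta$ within the slow time $(\theta'-2\beta+o(1))\pi/\alpha$. Letting $\theta'\downarrow\theta$ proves $\mathcal R(\epsilon_n)\to1$ for the time.

*Area.* Fix $0<\theta'<\pi$ and put $L=\pi\theta'/\alpha$. Let $h\ge0$ be a Schwartz function with integral one and spectrum in $[-1,1]$. Define

$$
u(s)=r\chi(s)\sin s,\qquad \chi(s)=\int_0^L\nu^2h\big(\nu^2(s-s')\big)\,ds'. \tag{19}
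$$

This pulse is admissible for $\epsilon=\epsilon_n$. Since $h$ is analytic, it is positive almost everywhere, so $\sup\chi<1$.

Call $|s|\le\nu^{-3}$ and $|s-L|\le\nu^{-3}$ the ramps. Their length is polynomial in $1/\nu$, so by Proposition 5 the angle $\vartheta$ changes by $o(1)$ across each. Outside the ramps, both the supremum and the integral of $|\chi-1_{[0,L]}|$ are $O(\nu^2)$. Replacing $\chi$ by $1_{[0,L]}$ there changes the propagator by $O(\nu)$.

A state that starts at the south pole thus leaves the first ramp with $\vartheta=o(1)$, within $o(1)$ of the resonant solution. It follows that solution until the second ramp. By (18),

$$
\theta[f]=\theta'+o(1),\qquad A[f]=\frac r\nu\Big(\frac{2L}\pi+O(\nu^{-3})\Big)=(1+o(1))\,\theta'\,\frac r{\epsilon_n}\,e^{S/\epsilon_n}.
$$

For $\theta<\pi$, apply Lemma 1(a) and let $\theta'\downarrow\theta$. For $\theta=\pi$, apply Lemma 1(b) to two copies of the pulse and let $\theta'\downarrow\pi/2$. Their sum obeys the amplitude bound at large separation, because $\sup\chi<1$ and $\chi\to0$ at infinity. Hence $\mathcal R(\epsilon_n)\to1$ for the area.

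*Other bandwidths.* Both costs are nonincreasing in $\epsilon$. If $\epsilon_n\le\epsilon<\epsilon_{n-1}$, then $1/\epsilon_n\le1/\epsilon+2/Q+o(1)$. This gives the upper limit in (5) and completes the proof of Theorem 1. ∎

## IV. Optimal solution when $w\to\Delta$

Consider the plane curve $F(t)=\int_{-\infty}^tf\,dt'$. Its length is $A[f]$, and it is closed exactly when $\hat f(0)=0$. The propagator does not depend on how the curve is parametrized.

Up to a fixed rotation of the plane, Eq. (3) describes a unit ball rolling along this curve [20]. The extremals of the plate-ball problem are known to be Euler elasticae [21], and elliptic pulses also arise in robust control [22]. We derive the extremals for our boundary conditions, compare all of them, and then move the spectrum to one side of the transition.

### A. The candidate pulses

Parametrizing by arclength, we must minimize the time $T$ subject to $|f|\le1$ and $F(0)=F(T)=0$, with $\vec n$ going from a pole to angular distance $\theta>0$. Whenever the target is reachable, a minimizer exists by Filippov's theorem [6].

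Let $p\in\mathbb C$ be the constant costate of $F$. As in Ref. [8], put $\vec\phi=\vec n\times\vec\lambda$, where $\vec\lambda$ is the costate of $\vec n$. The vector $\vec\phi$ obeys Eq. (3). With $\phi_\perp=\phi_x+i\phi_y$, this reads

$$
\dot\phi_\perp=-i\phi_zf,\qquad \dot\phi_z=\operatorname{Im}(\bar f\phi_\perp). \tag{20}
$$

The Maximum Principle says that $(p,\vec\phi)\neq0$, that $f$ maximizes $\operatorname{Re}[\bar f(\phi_\perp+p)]$, and that $|\phi_\perp+p|$ is constant. Moreover, $\phi_z(0)=\phi_z(T)=0$. At a pole this holds because $\vec\phi\perp\vec n$, and on a circle of latitude it is the transversality condition.

Suppose $\phi_\perp+p\equiv0$. Conservation of $|\vec\phi|$ gives $\phi_z\equiv0$, so $p\ne0$. By (20), $f$ is then a real multiple of $p$. All rotations share one axis, and their total angle vanishes because $F(T)=0$. This contradicts $\theta>0$.

We may therefore normalize so that $f=\phi_\perp+p=e^{i\varphi}$, and rotate the plane so that $p\ge0$. Equations (20) become

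$$
\dot\varphi=-\phi_z,\qquad \ddot\varphi=-p\sin\varphi,\qquad \dot\varphi(0)=\dot\varphi(T)=0 .
$$

A constant phase does not close the curve. Hence $p>0$, and $\varphi$ performs a whole number $m$ of pendulum swings between its turning points.

If the amplitude is $2\arcsin k$, one swing lasts $\ell=2\mathsf K(k)/\sqrt p$, and over it

$$
\int e^{i\varphi}dt=\ell\left(\frac{2\mathsf E(k)}{\mathsf K(k)}-1\right).
$$

Closure forces $k=k_*$. Each swing thus traces one lobe of the figure-eight elastica, with $p=\Lambda^2/\ell^2$. Since $\cos\varphi$ has zero mean, $\cos\varphi_0<0$.

### B. Comparison of the candidates

For any $\ell>0$, let $R_\ell$ be the rotation produced by one swing from $-\varphi_0$ to $\varphi_0$. Write

$$
e^{i\varphi_0}-\Lambda^2/\ell^2=Ne^{i\gamma},\qquad N>0,\quad 0<\gamma<\pi .
$$

The vector $\vec\phi$ with $\phi_\perp=e^{i\varphi}-p$ and $\phi_z=-\dot\varphi$ solves (3) and has length $N$. It is horizontal at both ends of the swing, with azimuths $-\gamma$ and $\gamma$. Consequently

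$$
R_\ell=R_z(\gamma)R_x(\xi)R_z(\gamma) \tag{21}
$$

for a smooth angle $\xi(\ell)$. As $\ell\to0$ we have $R_\ell\to I$ and $\gamma\to\pi$, so we may take $\xi(0^+)=0$.

We compute the axial vector $\vec a$ of $R_\ell^{-1}\partial_\ell R_\ell$ in two ways. From (21),

$$
\vec a=\gamma'\,(R_\ell^{-1}\hat z+\hat z)+\xi'\,R_z(-\gamma)\hat x .
$$

Both $\vec\phi(0)$ and $R_\ell\vec\phi(0)$ are horizontal, so $\vec a\cdot\vec\phi(0)=N\xi'$.

On the other hand, $\varphi$ is a fixed function of $t/\ell$. Duhamel's formula gives $\vec a=\ell^{-1}\int_0^\ell R(t)^{-1}\vec B\,dt$, where $R(t)$ is the rotation up to time $t$. Hence

$$
\vec a\cdot\vec\phi(0)=\frac1\ell\int_0^\ell\vec B\cdot\vec\phi\,dt=\frac1\ell\int_0^\ell(1-p\cos\varphi)\,dt=1 .
$$

Thus $\xi'=1/N$, which by (6) means $\xi=\Theta(\ell)$.

The same calculation gives $R_z(-\gamma)R_x(\Theta(\ell))R_z(-\gamma)$ for the return swing. The inner $z$ rotations cancel in a product of $m$ swings, so $\cos\theta=\cos(m\Theta(\ell))$. Because $\cos\varphi_0<0$, the derivative $\Theta'=1/N$ increases with $\ell$. Therefore

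$$
\theta\le m\,\Theta(\ell)\le\Theta(m\ell)=\Theta(T).
$$

A single lobe with $\ell=A_*(\theta)$ gives equality. Traversed at speed $\Omega_0$, it is the pulse (7). This proves Theorem 2(a).

### C. Moving the spectrum to one side

The lobe is a simple closed curve. Indeed, on the first half of the swing $\operatorname{Im}F$ is strictly monotone. There $\operatorname{Re}F$ first decreases from zero and then increases back to zero, so it is negative in between. The second half is the mirror image of the first in the imaginary axis.

Map the lower half-plane conformally onto the interior of the lobe, sending $\infty$ to its corner. By the theorems of Carathéodory and of F. and M. Riesz, a conformal map onto a rectifiable Jordan domain extends to an absolutely continuous parametrization of the boundary, and its derivative lies in the Hardy space $H^1$ [23].

The boundary derivative is therefore a pulse $f$ with $\hat f(\omega)=0$ for $\omega\le0$. It traces the same lobe, so it has the same area and angle. The orientation is irrelevant, since reversing the curve inverts the propagator.

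Convolve $f$ with a Fejér kernel of large bandwidth and multiply by $e^{-it/j}$, with $j$ large. This approximates $f$ in $L^1$ by bounded pulses with compact spectrum in $(0,\infty)$. For $\theta<\pi$, start from a slightly larger lobe and apply Lemma 1(a). For $\theta=\pi$, apply Lemma 1(b) to approximations of the inverting lobe and of an arbitrarily small lobe. In both cases we obtain bounded pulses with compact spectrum in $(0,\infty)$, angle exactly $\theta$, and area arbitrarily close to $A_*(\theta)$.

The rescaling $f(t)\to\lambda f(\lambda t)$ preserves area and angle. For small $\lambda$, it makes $|f|\le\Omega_0$ and places the spectrum in a compact subset of $(0,2\Delta)$. The pulse is then admissible for all $\epsilon$ close to $1$. For large $\lambda$, the spectrum lies in $[\delta,\infty)$. Together with part (a), this proves Theorem 2(b). ∎

## V. A bound on the pulse energy

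The proof of Theorem 3 is a form of the non-Abelian Stokes argument, applied to the harmonic extension of $F$.

We may assume that the integral in (8) is finite, so $\hat f(0)=0$. For $y>0$, define two fields by

$$
\hat f_y=e^{-y|\omega|}\hat f,\qquad \hat q_y=-i\operatorname{sgn}(\omega)\,\hat f_y .
$$

Then $\partial_yf_y=\partial_tq_y$ and $\|q_y\|_2=\|f_y\|_2$, and $q_y$ vanishes as $t\to\pm\infty$. The map $y\mapsto f_y$ is continuously differentiable in $L^1$. It tends to $f$ as $y\to0$, and to zero as $y\to\infty$ because $f$ has zero mean.

Let $\vec B_y$ and $\vec C_y$ be the horizontal vectors corresponding to $f_y$ and $q_y$, and let $R_y(t)$ be the rotation generated by $\vec B_y$. As $y$ varies, the total rotation changes with angular velocity

$$
\int R_y^{-1}\,\partial_t\vec C_y\,dt=\int R_y^{-1}(\vec B_y\times\vec C_y)\,dt,
$$

where we integrated by parts. Its norm is at most $\|f_y\|_2^2$. Hence

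$$
\theta[f]\le\int_0^\infty\|f_y\|_2^2\,dy=\frac1{4\pi}\int\frac{|\hat f|^2}{|\omega|}\,d\omega .
$$

The energy bound follows from Plancherel's theorem.

To see that (8) is sharp, take $f_j=b\sqrt j\,e^{-ijt}$ on $[0,2\pi]$, with $0<b\le1$ and $j$ a positive integer. The Rabi solution shows that its rotation tends to $R_z(\pi b^2)$ as $j\to\infty$. The right side of (8) is

$$
\frac{b^2j}{\pi}\int\frac{\sin^2\pi\omega}{(\omega-j)^2|\omega|}\,d\omega\longrightarrow\pi b^2 .
$$

Now add $\dot F_0$, where $F_0$ is real, smooth, compactly supported, and equal to $\pi/2$ on $[0,2\pi]$. A logarithmic cutoff makes $\int|\omega||\hat F_0|^2d\omega$ arbitrarily small. The limiting rotation becomes $R_x(-\pi/2)R_z(\pi b^2)R_x(\pi/2)$, which has $\theta=\pi b^2$. So the ratio of the two sides of (8) can be made arbitrarily close to one. ∎

Rescaling a fixed pulse from Sec. IV C shows that the linear growth of the energy with $\delta$ is the correct order. We do not claim that the factor $2$ in the energy bound is optimal.

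## VI. Examples

The numbers below are evaluations of the formulas above and are not used in the proofs.

*Broad band.* We have $k_*^2\approx0.8261$ and $\Lambda\approx4.642$, which give

$$
A_*(\pi/2)\approx1.741\pi,\qquad A_*(\pi)\approx2.435\pi .
$$

The resonant values are $\pi/2$ and $\pi$. For weak excitation, $A_*(\theta)\sim(3\Lambda^2\theta)^{1/3}$, in agreement with the three-photon character of the process [4, 5].

*Narrow band.* For $r=1$ we have $S\approx0.712$ and $Q\approx1.216$, so the two limits in (5) differ by a factor of at most about $3.2$. For large $r$, $S\sim\pi/4r$ and $Q\sim2r/\pi$, and this factor tends to one.

*Uniform superposition.* The time law applies to $\theta=\pi/2$ exactly when $r<1$, the range in which Ref. [8] needs several pulses. For $r=0.55$, the On–Off solution of that work lasts about $7.2/\Delta$. Under condition (2), the leading term of the minimum time along the resonances is about $0.89\,w^{-1}e^{1.14\Delta/w}$. This expression is of order $10^5/\Delta$ at $w\approx0.12\Delta$.

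*Photon number.* A coherent pulse, perfectly coupled to an emitter with decay rate $\gamma_0$, contains $\int|f|^2dt/(4\gamma_0)$ photons on average [5]. If decay during the pulse is neglected, Theorem 3 requires at least $\pi\delta/(2\gamma_0)$ photons for inversion. Take $\gamma_0=0.01\ \mathrm{ps}^{-1}$ and $\delta=2\pi\times1.934$ THz, the decay rate and the smaller detuning of Ref. [5]. The bound is then about $1900$ photons, for any pulse shape with that gap.

## VII. Conclusion and future work

We have determined the least area for off-resonant excitation of a two-level system at both ends of the bandwidth range. In a narrow band, at a fixed ratio of amplitude to detuning, the area follows the Keldysh exponential, as does the time for the targets of Theorem 1. Two-color driving is asymptotically optimal there along the multiphoton resonances. In a broad band, the area tends to the length of one lobe of the figure-eight elastica.

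We have not determined the optimum at intermediate bandwidths, the exact prefactor between resonances, or the best constant in the energy bound. Our lower bounds also apply to band-limited controls restricted to $0\le\Omega\le\Omega_0$ as in Ref. [8], but the optimal narrow-band control changes sign, so the exponent for that class remains open. The effects of phonons and of additional emitter levels are left for future work.

## References

[1] Y.-M. He et al., Nat. Phys. **15**, 941 (2019); Z. X. Koong et al., Phys. Rev. Lett. **126**, 047403 (2021).

[2] T. K. Bracht et al., PRX Quantum **2**, 040354 (2021).

[3] Y. Karli et al., Nano Lett. **22**, 6567 (2022); K. Boos et al., arXiv:2211.14289.

[4] L. Vannucci and N. Gregersen, Opt. Express **32**, 35381 (2024); Q. W. Richter et al., arXiv:2405.20095.

[5] J. Kerber, C. Hotter, H. Ritsch, and K. Mølmer, arXiv:2608.28470.

[6] U. Boscain, M. Sigalotti, and D. Sugny, PRX Quantum **2**, 030203 (2021).

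[7] U. Boscain and P. Mason, J. Math. Phys. **47**, 062101 (2006).

[8] V. Evangelakos, E. Paspalakis, and D. Stefanatos, arXiv:2312.16744.

[9] M. Hirose and P. Cappellaro, arXiv:1510.06801.

[10] S. Lloyd and S. Montangero, Phys. Rev. Lett. **113**, 010502 (2014).

[11] L. V. Keldysh, Sov. Phys. JETP **20**, 1307 (1965).

[12] E. Brézin and C. Itzykson, Phys. Rev. D **2**, 1191 (1970).

[13] J. H. Shirley, Phys. Rev. **138**, B979 (1965); N. B. Delone and V. P. Krainov, *Atoms in Strong Light Fields* (Springer, 1985).

[14] A. M. Dykhne, Sov. Phys. JETP **14**, 941 (1962); J. P. Davis and P. Pechukas, J. Chem. Phys. **64**, 3129 (1976).

[15] A. Joye, H. Kunz, and Ch.-Ed. Pfister, Ann. Phys. (N.Y.) **208**, 299 (1991).

[16] D. Gagnon et al., arXiv:1703.04165; J. Unger et al., Phys. Rev. A **99**, 022128 (2019).

[17] R. P. Boas, *Entire Functions* (Academic Press, 1954).

[18] R. J. Duffin and A. C. Schaeffer, Bull. Amer. Math. Soc. **44**, 236 (1938).

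[19] M. V. Fedoryuk, *Asymptotic Analysis: Linear Ordinary Differential Equations* (Springer, 1993).

[20] A. G. Rojo and A. M. Bloch, Am. J. Phys. **78**, 1014 (2010).

[21] A. M. Arthurs and G. R. Walsh, Math. Proc. Cambridge Philos. Soc. **99**, 529 (1986); V. Jurdjevic, Arch. Ration. Mech. Anal. **124**, 305 (1993).

[22] G. Dridi, K. Liu, and S. Guérin, Phys. Rev. Lett. **125**, 250403 (2020); O. Fresse-Colson, S. Guérin, X. Chen, and D. Sugny, arXiv:2503.11830.

[23] P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970), Chs. 3 and 11.
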